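\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calV}{{\mathcal V}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\calY}{{\mathcal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rms}{rms}

\title{Rational approximation governs the query complexity\\ of analytic bivariate matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

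\begin{document}
\maketitle

\begin{abstract}
We study how many matrix-vector products, products with adjoints, and shifted linear solves are needed to approximate a bivariate matrix function $f\{A,B\}(cd^T)$, a problem that includes $f(A)c$. The worst case is taken over matrices of arbitrary size whose $\delta$-pseudospectra, for a fixed and sufficiently small $\delta$, lie in two given bounded sets with smooth boundary. The function $f$ is analytic near the closure of their product. For every such $f$, we show that no adaptive randomized algorithm improves on the evaluation of a rational approximant, up to constant factors in the cost and an arbitrarily small fraction of the correct digits. At accuracy $\eps$, each degree of the numerator costs one query, and each pole costs either one solve or about $\log(1/\eps)$ products with adjoints. In particular, products with $A,B,A^*,B^*$ can give linear convergence if and only if $p(x)q(y)f(x,y)$ extends analytically into the holes of the two sets for some nonzero polynomials $p,q$.
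\end{abstract}

\section{Introduction}

Given square matrices $A,B$ and a function $f(x,y)$ analytic near the product of their spectra, the \emph{bivariate matrix function} $f\{A,B\}$ is the linear map on matrices obtained by letting $x$ act as left multiplication with $A$ and $y$ as right multiplication with $B^T$; see~\cite{K14}. Its application to a rank-one matrix $cd^T$ covers several basic tasks:
\begin{enumerate}
\item If $f$ does not depend on $y$, it amounts to computing the vector $f(A)c$.
\item For $f(x,y)=1/(x+y)$, it amounts to solving the Sylvester equation $AX+XB^T=cd^T$. Other choices give Stein equations and time-limited Gramians.
\item For a divided difference $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$ and $B=A^T$, it gives the Fr\'echet derivative of $f$ at $A$ in direction $cd^T$.
\end{enumerate}
Kressner~\cite{K19} proposed a tensorized Krylov subspace method for $f\{A,B\}(cd^T)$ and bounded its error by polynomial approximation on sets containing the numerical ranges $\calW(A)$, $\calW(B)$. Crouzeix and Kressner~\cite{CK} obtained such a bound with a universal constant. Rational Krylov subspaces were suggested in~\cite{K19} as a next step. These results leave open whether an entirely different algorithm could do better, and what can be achieved when $f$ has singularities inside the numerical ranges.

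In this work, we answer both questions, function by function. We replace numerical ranges by pseudospectra contained in given sets $\Omega_A,\Omega_B$, which may be disconnected and may have holes. An algorithm may use $t$ queries, among them $a$ products with adjoints and $s$ shifted solves. Theorem~\ref{thm:main} states that accuracy $\eps$ can be attained essentially if and only if $f$ can be approximated to this accuracy by $g(x,y)/(p(x)q(y))$ with polynomials satisfying
\[
 \deg g\lesssim t,\qquad \deg p,\ \deg q\lesssim s+\frac{a}{\log(1/\eps)}.
\]
Here ``essentially'' allows for constant factors and for replacing $\eps$ by $\eps^\theta$, with any fixed $\theta<1$. The constants depend on $\theta$, the geometry, and the pseudospectral level, which must be sufficiently small. The size of the matrices is unrestricted and arithmetic is exact.

Sufficiency follows from a standard rational Krylov construction with inner iterations. Our contribution is necessity. It shows that adaptivity and randomization cannot replace rational approximation and, less expectedly, that the inner iterations for different poles cannot share their work. This leads to an exact criterion for linear convergence (Corollary~\ref{cor:linear}). For example, applying the spectral projector for the eigenvalues inside a circle takes $\Theta(\log^2(1/\eps))$ products, even with a fixed pseudospectral gap. For normal matrices, $\mathcal O(\log(1/\eps))$ products suffice.

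Previous lower bounds concern mostly linear systems. The deterministic theory goes back to Nemirovsky and Yudin~\cite{NY}, and randomized algorithms were treated by Braverman et al.~\cite{BHSW}. Derezi\'nski, Epperly, and Meyer~\cite{DEM} showed that a system with condition number $\kappa$ needs $\Omega(\kappa\log(1/\eps))$ products, and a number proportional to the dimension if the transpose is unavailable. For real symmetric $A$, they also derived lower bounds for $f(A)c$ from polynomial inapproximability. Shamir~\cite{Sh} gave a short proof of the $\kappa\log(1/\eps)$ bound, which Chen et al.~\cite{CEMMU} extended to relate the complexity of linear systems with complex spectra to filter polynomials. The role of polynomially convex hulls for solving Sylvester equations has been studied by Nevanlinna~\cite{Ne}. Our Lemma~\ref{lem:sim} adapts the reduction of adaptive algorithms to block Krylov methods by Chewi et al.~\cite{Ch}; see also~\cite{DEM,Sh}. The new ingredients are rank-one matrix pencils that convert such a reduction into a scalar approximant with few poles. To the best of our knowledge, Theorem~\ref{thm:main} is new even for $f(A)c$.

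\section{Preliminaries}

We consider nonempty bounded open sets $\Omega\subset\C$ that equal the interior of their closure and whose boundary consists of finitely many disjoint smooth Jordan curves, oriented positively with respect to $\Omega$. The bounded components of $\C\setminus\Omega$ are the \emph{holes} of $\Omega$. Filling them gives the \emph{hull} $\widehat\Omega$; the hull of a compact set is defined in the same way. The curves bordering the holes form the \emph{inner boundary} and the others form the \emph{outer boundary}. Let $\E(r)$ be the set of points whose signed distance to $\partial\Omega$, counted negative inside $\Omega$, is at most $r$, and let $\E=\E(0)=\overline\Omega$.

\begin{assumption}\label{ass}
The sets $\Omega_A,\Omega_B$ are as above, and $\rho>0$ is so small that the $3\rho$-neighborhoods of their boundaries are tubular. The function $f$ is analytic near $\E_A(2\rho)\times\E_B(2\rho)$ and satisfies $|f|\le1$ on this set.
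\end{assumption}

\noindent This assumption is made throughout. After scaling, every function analytic near $\E_A\times\E_B$ satisfies it for some $\rho$. For $-\rho\le r\le2\rho$, the set $\E(r)$ is bounded by curves parallel to those of $\Omega$, and it is the union of the closed discs of radius $\rho+r$ with centers in $\E(-\rho)$.

Given $\delta>0$, we call a pair $A,B$ of square matrices \emph{admissible} if
\[
 \|(xI-A)^{-1}\|_2\le1/\delta\quad\text{for all }x\notin\Omega_A,\qquad
 \|(yI-B)^{-1}\|_2\le1/\delta\quad\text{for all }y\notin\Omega_B,
\]
that is, if their $\delta$-pseudospectra lie in $\Omega_A$ and $\Omega_B$. For $h$ analytic near $\E_A\times\E_B$, one has
\[
 h\{A,B\}(cd^T)=-\frac1{4\pi^2}\oint_{\partial\Omega_A}\oint_{\partial\Omega_B}h(x,y)(xI-A)^{-1}cd^T(yI-B^T)^{-1}\dd y\dd x.
\]
Writing $\|\cdot\|_S$ for the maximum norm on a set $S$, this gives
\begin{equation}\label{eq:norm}
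 \|h\{A,B\}(cd^T)\|_F\le K_0\|h\|_{\E_A\times\E_B}\|c\|_2\|d\|_2,
\end{equation}
with $K_0$ depending only on $\Omega_A,\Omega_B,\delta$. We set $f_y=f(\cdot,y)$. If $B=\diag(y_j)$, the $j$th column of $f\{A,B\}(cd^T)$ is $d_jf_{y_j}(A)c$.

An \emph{algorithm} knows $f,\Omega_A,\Omega_B,\delta,\eps,c,d$. It obtains information on $A$ only from three types of \emph{queries}, with a vector $w$ and a shift $\xi\in\C$ of its choice:
\begin{itemize}
\item products $Aw$;
\item adjoint products $A^*w$;
\item solves $(A-\xi I)^{-1}w$ or $(A^*-\xi I)^{-1}w$, where failure is reported if the matrix is singular.
\end{itemize}
The same holds for $B$. Queries and output are arbitrary measurable functions of previous answers and of a random seed. The algorithm has \emph{budget} $(t,a,s)$ if it makes at most $t$ queries in total, of which at most $a$ are adjoint products and at most $s$ are solves. It \emph{attains accuracy $\eps$} if, for every admissible pair of any size and all $c,d$, its output $\widetilde X$ satisfies
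\[
 \|f\{A,B\}(cd^T)-\widetilde X\|_F\le\eps\|c\|_2\|d\|_2
\]
with probability at least $2/3$.

Let $\Pi_m$ and $\Pi_{m,m}$ denote the univariate and bivariate polynomials of degree at most $m$ in each variable; $m$ need not be an integer. We define
\[
 E(m,\mu)=\inf\Big\|f(x,y)-\frac{g(x,y)}{p(x)q(y)}\Big\|_{\E_A\times\E_B},
\]
where $g\in\Pi_{m,m}$, and $p,q\in\Pi_\mu$ have no zeros in $\E_A$ and $\E_B$, respectively. Throughout,
\[
 L=\log(1/\eps).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and let $0<\theta<1$. There is $\delta_0>0$, depending only on $\Omega_A,\Omega_B,\rho,\theta$, with the following property. For every $0<\delta\le\delta_0$ there are $K,\eps_0>0$, independent of $f$, such that for all $0<\eps\le\eps_0$ and all integers $t\ge1$ and $0\le a,s\le t$, with $\mu=s+a/L$:
\begin{enumerate}
\item[(a)] If $E(t,\mu)<\eps/K$, then a deterministic algorithm with budget $(Kt,Ka,Ks)$ attains accuracy $\eps$.
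\item[(b)] If some algorithm with budget $(t,a,s)$ attains accuracy $\eps$, then $E(Kt,K\mu)\le\eps^\theta$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Sections~\ref{sec:alg} and~\ref{sec:lower}, using some facts on scalar approximation from the appendix. The letter $C\ge2$ denotes constants that may change from line to line. They depend only on $\Omega_A,\Omega_B,\rho,\theta$ and, in Section~\ref{sec:alg}, on $\delta$.

\section{Algorithm}\label{sec:alg}

For $r=g/(pq)$ with $g(x,y)=\sum g_{ij}x^iy^j$, we have
\[
 r\{A,B\}(cd^T)=g\{A,B\}\big(p(A)^{-1}c\,(q(B)^{-1}d)^T\big).
\]
Algorithm~\ref{alg} evaluates this expression.

\begin{algorithm}[ht]
\caption{Evaluation of a rational approximant $g/(pq)$ with $g\in\Pi_{m,m}$}\label{alg}
\begin{algorithmic}[1]
\State Compute $\tilde c\approx p(A)^{-1}c$ by solving one linear system for each linear factor of $p$. Use solve queries for the first $s$ systems. Treat the others by the conjugate gradient method on the normal equations, to relative error $\eta$.
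\State Compute $\tilde d\approx q(B)^{-1}d$ in the same way.
\State Compute $A^i\tilde c$ and $B^j\tilde d$ for $i,j\le m$.
\State Return $\sum_{i,j}g_{ij}(A^i\tilde c)(B^j\tilde d)^T$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Taking $K\ge2K_0$, we have an approximant with error at most $\eps/(2K_0)$. By Lemma~\ref{lem:runge}(b), there is also one with all degrees at most $C_1L$, for a constant $C_1$. We use the latter if $\mu>C_1L$. Since $\mu\le2t$, in both cases
\[
 m\le2t,\qquad \deg p,\ \deg q\le\min\{\mu,C_1L\}.
\]
By~\eqref{eq:norm}, exact evaluation gives accuracy $\eps/2$.

Scale $p,q$ so that their factors have the form $(z-\xi)/(1+|\xi|)$. Then $\|g\|_{\E_A\times\E_B}\le C^L$. Cauchy's formula gives $\|A\|_2\le C$, so the matrices $(A-\xi I)/(1+|\xi|)$ with $\xi\notin\Omega_A$ and their inverses have norm at most $C$. The same holds for $B$. By~\eqref{eq:norm}, the inexact solves therefore change the result by at most $C^L\eta\|c\|_2\|d\|_2$, and it suffices to choose $\log(1/\eta)=\mathcal O(L)$.

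Each inexact solve then takes $\mathcal O(L)$ products and adjoint products, and there are at most $2a/L$ such solves. In addition, there are at most $2s$ solve queries and $2m$ products.
\end{proof}

Algorithm~\ref{alg} is a rational Krylov method~\cite{Gu} in its plainest form, meant only for counting queries. Normality makes repeated poles much cheaper.

\begin{lemma}\label{lem:normal}
For normal admissible $A,B$, accuracy $\eps$ can be attained with $\mathcal O(L)$ products and adjoint products, and no solves.
\end{lemma}
\begin{proof}
The approximant from Lemma~\ref{lem:runge}(b) has a bounded number of distinct poles $\xi$, each of order $j=\mathcal O(L)$. By the error estimate above, it suffices to apply $(A-\xi I)^{-j}$ with error $e^{-C_2L}$, for a sufficiently large constant $C_2$, and likewise for $B$. Normality gives
\[
 (A-\xi I)^{-j}=G^{-j}(A^*-\bar\xi I)^j,\qquad G=(A-\xi I)^*(A-\xi I).
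\]
The eigenvalues of $G$ lie in a fixed compact interval in $(0,\infty)$, and $|z^{-j}|\le C^j$ on a fixed ellipse around it. A Chebyshev approximation of degree $\mathcal O(L)$ thus has the required accuracy.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, we assume that an algorithm with budget $(t,a,s)$ attains accuracy $\eps$. First, we show that it provides a rational approximation of $\zeta\mapsto f_y(A_0+\zeta uv^T)$ on the unit circle. Two choices of this pencil then yield approximations of $f$ itself. The first controls the degree of the numerator and the second controls the number of poles.

\subsection{Reduction to rational matrix functions}

For an integer $M\ge2t+2$ and a matrix-valued function $\Phi$, let
\[
 \|\Phi\|_M^2=\frac1M\sum_{\zeta^M=1}\|\Phi(\zeta)\|_F^2,\qquad
 \|\Phi\|_{L^2}^2=\frac1{2\pi}\int_0^{2\pi}\|\Phi(e^{\iu\varphi})\|_F^2\dd\varphi.
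\]
The two norms agree on Laurent polynomials whose exponents lie among $M$ consecutive integers.

We say that a linear space $\calF$ of row-vector-valued rational functions has \emph{type} $(t,a,s)$ if it arises from the space of constant rows in at most $t$ steps of the following form. Pick $\phi$ in the current space and a scalar function $b$, and adjoin $b\phi$. Here $b(\zeta)=\zeta$, except in at most $a$ steps, where $b(\zeta)=1/\zeta$, and in at most $s$ steps, where $b$ is any rational function of degree at most one that is finite at the $M$th roots of unity.

\begin{lemma}\label{lem:sim}
Let $A(\zeta)=A_0+\zeta uv^T\in\C^{\ell\times\ell}$ and $B=\diag(y)_{y\in\calY}$, with a finite set $\calY$, be admissible for all $|\zeta|=1$. For $N\le\ell$, form $F(\zeta)$ by stacking the first $N$ columns of the matrices $|\calY|^{-1/2}f_y(A(\zeta))$, $y\in\calY$, on top of each other. Then, for every $M\ge2t+2$, there is a matrix function $\Phi$ with rows in a space of type $(t,a,s)$ such that
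\[
 \|F-\Phi\|_M\le2\eps\sqrt N.
\]
\end{lemma}
\begin{proof}
Let $U_0$ be diagonal and contain each $M$th root of unity $\nu$ times, with $\nu$ large. Let $U=QU_0Q^*$ for a Haar distributed unitary matrix $Q$. We run the algorithm on $B$ and
\[
 A=A_0\otimes I+uv^T\otimes U,\qquad c=N^{-1/2}\sum_{k=1}^Ne_k\otimes e_k,\qquad d=|\calY|^{-1/2}(1,\dots,1)^T.
\]
The pair $A,B$ is admissible because $A$ is unitarily similar to a direct sum of matrices $A(\zeta)$ with $|\zeta|=1$. Cutting the columns of $f\{A,B\}(cd^T)$ into blocks of length $M\nu$ gives the vectors
\begin{equation}\label{eq:blocks}
 N^{-1/2}\sum_{k=1}^NF_{ik}(U)e_k,\qquad i=1,\dots,\ell|\calY|.
\end{equation}

Every query to $A$ can be answered from a single vector $b(U)w$. For products and adjoint products this is clear, with $b=\zeta$ and $b=1/\zeta$. For solves, note that the spectrum of $A$ does not depend on $Q$. If $\xi$ lies outside of it, then $Y=(A(1)-\xi I)^{-1}$ exists and
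\[
 (A(\zeta)-\xi I)^{-1}=Y-b(\zeta)\,Yuv^TY,\qquad b(\zeta)=\frac{\zeta-1}{1+(\zeta-1)v^TYu},
\]
where $b$ is finite at the $M$th roots of unity. Adjoint solves lead to $\overline{b(1/\bar\zeta)}$, which also has degree one.

We now reveal $Q$ gradually. First, we evaluate $Q^*e_1,\dots,Q^*e_N$. For each query, we evaluate $Q^*w$ and then $Q(b(U_0)Q^*w)$. Finally, we evaluate $Q^*$ on the blocks of the output $\widetilde X$. At any time, $Q^*$ is known on a subspace $\calV$. By invariance of the Haar measure and induction, its restriction to $\calV^\perp$ is conditionally a uniformly distributed isometry onto $(Q^*\calV)^\perp$.

The process can therefore be generated as follows. Take independent complex Gaussian vectors $\omega_1,\dots,\omega_R$ with covariance $I/(M\nu)$, where $R=N+t+\ell|\calY|$. If the $j$th argument of $Q^*$ is not in $\calV$, map its normalized component orthogonal to $\calV$ to the normalized component of $\omega_j$ orthogonal to $Q^*\calV$. Evaluations of $Q$, and its completion at the end, use further independent randomness.

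For a row function $\phi=(\phi_1,\dots,\phi_R)$, let $\iota(\phi)=\sum_j\phi_j(U_0)\omega_j$. Starting from the constant rows, we maintain a space $\calF$ with $Q^*\calV\subset\iota(\calF)$. An evaluation of $Q^*$ adds at most some $\omega_j$ to $Q^*\calV$ and requires no change. In a query, we have $Q^*w=\iota(\phi)$ for some $\phi\in\calF$. The evaluation of $Q$ then adds $\iota(b\phi)$ to $Q^*\calV$, and we adjoin $b\phi$ to $\calF$. In the end, $\calF$ has type $(t,a,s)$ and $Q^*$ maps the $i$th block of $\widetilde X$ to $\iota(\phi^{(i)})$ for some $\phi^{(i)}\in\calF$.

Let $\nu\to\infty$, noting that $M$ and $R$ stay fixed. On each eigenspace of $U_0$, the Gram matrix of the components of $\omega_1,\dots,\omega_R$ converges in probability to $I/M$. Hence, with probability tending to one, $\|\iota(\phi)\|_2\ge\frac34\|\phi\|_M$ holds for all $\phi$, and replacing $Q^*e_k$ by $\omega_k$ changes the rotated blocks~\eqref{eq:blocks} by at most $\eps/2$ in total. For large $\nu$, there is an outcome for which both statements hold and the algorithm succeeds. The matrix $\widetilde\Phi$ with rows $\phi^{(i)}$ then satisfies
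\[
 \tfrac34\big\|\widetilde\Phi-N^{-1/2}[F,\,0]\big\|_M\le\tfrac32\eps.
\]
Let $\Phi$ consist of the first $N$ columns of $\sqrt N\,\widetilde\Phi$. Deleting coordinates preserves the type of $\calF$, which completes the proof.
\end{proof}

The next lemma records, in elementary terms, that each step raises the McMillan degree by at most one.

\begin{lemma}\label{lem:type}
Let $\calF$ have type $(t,a,s)$.
\begin{enumerate}
\item[(a)] There is a nonzero $\chi\in\Pi_s$ such that, for all $\phi\in\calF$, $\chi\phi$ is a Laurent polynomial with exponents in $[-t,t]$.
\item[(b)] The Laurent polynomials in $\calF$ form a subspace of codimension at most $s$. Their exponents lie in $[-t,t]$.
\item[(c)] For a matrix with rows in $\calF$, the order of the pole at $0$ of any minor is at most $a+s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\phi\in\calF$ is a linear combination of constant rows times products of multipliers $b$ from distinct steps. At most $s$ multipliers have a pole $\xi\in\C\setminus\{0\}$. Taking for $\chi$ the product of the corresponding factors $\zeta-\xi$ proves (a). The poles of $\phi$ at $0$ and $\infty$ have order at most $t$, which gives the second claim in (b).

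For the first claim, let $\mathcal M$ be the sum of the current space and all Laurent polynomial rows. We show by induction that $\mathcal M$ is invariant under multiplication by $\zeta^{\pm1}$. If it is, a step can only change $\mathcal M$ when $b$ has a pole $\xi\in\C\setminus\{0\}$. It then adjoins $\psi=\phi/(\zeta-\xi)$, and invariance persists because $\zeta\psi=\phi+\xi\psi$ and $\psi/\zeta=(\psi-\phi/\zeta)/\xi$. Thus $\mathcal M$ gains at most $s$ dimensions.

For (c), consider a step that adjoins $b\phi$. Determinants are multilinear and alternating in the rows. Every new minor thus has the form $\Delta_0+b\Delta_1$, where $\Delta_0,\Delta_1$ are linear combinations of minors with rows in the previous space. At most $a+s$ multipliers have a pole at $0$.
\end{proof}

We now show that approximating $N$ copies of one pole costs about $N$ times as much as approximating one copy.

\begin{lemma}\label{lem:copies}
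Let $\Psi$ be an $N\times N$ matrix with rows in a space of type $(t,a,s)$, where $N>s$. Then
\[
 \big\|\Psi-(\zeta-\tfrac12)^{-1}I\big\|_M\ge\tfrac15\sqrt{N-s}\;3^{-(a+s)/(N-s)}.
\]
\end{lemma}
\begin{proof}
Denote the left-hand side by $\eta$ and set $n=N-s$. By Lemma~\ref{lem:type}(b), there is $V\in\C^{n\times N}$ with orthonormal rows such that $\Psi_1=V\Psi V^*$ is a Laurent polynomial with exponents in $[-t,t]$. The two norms agree on $(\zeta-\frac12)\Psi_1-I$, and $\frac12\le|\zeta-\frac12|\le\frac32$ on the unit circle. Hence $\|\Psi_1-(\zeta-\frac12)^{-1}I\|_{L^2}\le3\eta$.

The Fourier series of $(\zeta-\frac12)^{-1}$ contains only negative powers. The same bound therefore holds for the part $P$ of $\Psi_1$ with negative exponents. It follows that
\[
 D(\zeta)=I-(\zeta-\tfrac12)P(\zeta)
\]
is a polynomial in $1/\zeta$ with $\|D\|_{L^2}\le5\eta$ and $D(\frac12)=I$.

The matrix $D$ is the sum of $-(\zeta-\frac12)\Psi_1$ and a polynomial in $\zeta$. Expanding $\det D$ into minors of the two summands, and using the Cauchy--Binet formula and Lemma~\ref{lem:type}(c), we find $\det D(\zeta)=\Delta(1/\zeta)$ with $\Delta\in\Pi_{a+s}$ and $\Delta(2)=1$. Every zero $z$ of $\Delta$ satisfies $|2-z|\le3\max\{1,|z|\}$. Jensen's formula, followed by the inequality of arithmetic and geometric means, thus gives
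\[
 3^{-(a+s)}\le\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|\det D(e^{\iu\varphi})|\dd\varphi\Big)\le\Big(\frac{\|D\|_{L^2}^2}{n}\Big)^{n/2}\le\Big(\frac{5\eta}{\sqrt n}\Big)^n.\qedhere
\]
\end{proof}

\subsection{The degree of the numerator}

For the rest of this section, set $\gamma=(1-\theta)/4$. Let $\tau$ and the finite sets $\calX\subset\E_A(-\tau)$, $\calY\subset\E_B(-\tau)$ be given by Lemma~\ref{lem:sample} for $\eta=\eps^{1-\gamma}$. We fix $x_0\in\E_A(-\rho)$ and put
\[
 \beta=\rho/2,\qquad \Lambda=\diag(x)_{x\in\calX},\qquad B=\diag(y)_{y\in\calY},\qquad \mathbf e=|\calX|^{-1/2}(1,\dots,1)^T.
\]
The matrices $A(\zeta)$ below are block triangular with at most three diagonal blocks. Their off-diagonal blocks are bounded by $C$, and so are the resolvents of their diagonal blocks outside $\Omega_A$. Consequently, there is $\delta_0>0$, depending only on $\Omega_A,\Omega_B,\rho,\theta$, such that $A(\zeta),B$ are admissible for $\delta\le\delta_0$ and $|\zeta|=1$.

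Transposing the output gives an algorithm for $(x,y)\mapsto f(y,x)$ with the same budget. Every statement about the slices $f_y$ therefore has a counterpart for the slices $f(x,\cdot)$, and we choose $\delta_0$ to cover both.

\begin{lemma}\label{lem:degree}
It holds that $E(t+1,s)\le C^t\eps^{1-2\gamma}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:sim} with $N=1$ to
\[
 A(\zeta)=\begin{bmatrix}x_0+\beta\zeta&0\\ \tau\mathbf e&\Lambda\end{bmatrix}.
\]
Let $w(z)=(z-x_0)/\beta$, so that $|w|\ge2$ outside $\Omega_A$. The entry of $F$ belonging to $(x,y)\in\calX\times\calY$ is
\[
 F_{x,y}(\zeta)=\frac{\tau}{\beta|\calX|^{1/2}}\cdot\frac1{2\pi\iu}\oint_{\partial\Omega_A}\frac{f(z,y)}{(z-x)(w(z)-\zeta)}\dd z,
\]
and $F$ is analytic for $|\zeta|<2$.

Take $\chi$ from Lemma~\ref{lem:type}(a), scaled so that $\max_{|\zeta|=1}|\chi|=1$. Then $\|\chi F-\chi\Phi\|_M\le2\eps$, and the discrete Fourier coefficient of $\chi\Phi$ with index $t+1$ vanishes. As $M\to\infty$, the same coefficient of $\chi F$ converges to the corresponding Taylor coefficient, uniformly over all such $\chi\in\Pi_s$. If $M$ was chosen large enough, this Taylor coefficient is therefore a vector of norm at most $3\eps$.

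Set $p=\chi\circ w\in\Pi_s$, so that $\|p\|_{\E_A}\ge1$. Because $s\le t$, the coefficient of $\zeta^{t+1}$ in $\chi(\zeta)/(w(z)-\zeta)$ is $p(z)/w(z)^{t+2}$. On the other hand, let $g_y$ be the Taylor polynomial of degree $t+1$ of $pf_y$ at $x_0$. The residue theorem gives
\[
 h(x,y):=p(x)f(x,y)-g_y(x)=\frac{w(x)^{t+2}}{2\pi\iu}\oint_{\partial\Omega_A}\frac{p(z)f(z,y)}{w(z)^{t+2}(z-x)}\dd z,\qquad x\in\Omega_A.
\]
Comparing the two formulas shows that the root mean square of $h$ on $\calX\times\calY$ is at most $C^t\eps$.

The function $h$ is analytic near $\E_A(\rho)\times\E_B(\rho)$ and, by Cauchy's estimates, bounded by $C^t$ on this set. Lemma~\ref{lem:sample} gives $|h|\le C^t\eps^{1-2\gamma}$ on $\E_A(2\tau)\times\E_B$. By Lemma~\ref{lem:zeros}, there is $p_1\in\Pi_s$ without zeros in $\E_A$ such that
\[
 \dist_{\E_A}(f_y,\Pi_{t+1}/p_1)\le C^t\eps^{1-2\gamma}\qquad\text{for all }y\in\E_B.
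\]
The same holds with the variables exchanged, and Lemma~\ref{lem:slices} concludes the proof.
\end{proof}

\subsection{The number of poles}

Lemma~\ref{lem:degree} is useful only when $t$ is small compared to $L$. For larger $t$, we use a matrix whose transfer function makes all shifts in the holes look like the same pole $\zeta=\frac12$.

\begin{lemma}\label{lem:delay}
Suppose that $\Omega_A$ has holes. There is a polynomial $\lambda$ with $|\lambda|\le\frac14$ on the holes and $|\lambda|\ge2$ on the unbounded component of $\C\setminus\Omega_A$. For every $n\ge2$, there is a pencil $S(\zeta)=S_0+\zeta uv^T$ with $\|u\|_2,\|v\|_2\le C$ such that
\[
 \|(zI-S(\zeta))^{-1}\|_2\le C,\qquad v^T(zI-S(\zeta))^{-1}u=\frac1{\lambda(z)^n+\frac12-\zeta}
\]
for all $z\notin\Omega_A$ and $|\zeta|=1$. The constant $C$ does not depend on $n$.
\end{lemma}
\begin{proof}
The hull of the union of the holes is compact, has connected complement, and lies in the open set $\widehat\Omega_A$. By Hilbert's lemniscate theorem~\cite[Sec.~5.5]{Ra}, some polynomial has larger modulus everywhere outside $\widehat\Omega_A$ than its maximum on this hull. A scaled power of it serves as $\lambda$.

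Let $\lambda$ have degree $k$ and leading coefficient $\lambda_k$. The companion matrix of $(\lambda(z)-w)/\lambda_k$ has the form $H(w)=H_0+we_1v_0^T$ with $v_0=e_k/\lambda_k$. The matrix polynomial $R(z,w)=\lambda_k\operatorname{adj}(zI-H(w))$ satisfies
\begin{equation}\label{eq:companion}
 (zI-H(w))R(z,w)=(\lambda(z)-w)I,\qquad v_0^TR(z,w)e_1=1.
\end{equation}

Define $Z\in\C^{n\times n}$ by $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=(\zeta-\frac12)e_1$. Its singular values lie in $[\frac12,\frac32]$. Hence $\|(\lambda(z)I-Z)^{-1}\|_2\le4$ for $z\notin\Omega_A$, and
\[
 e_n^T(\lambda(z)I-Z)^{-1}e_1=\big(\lambda(z)^n+\tfrac12-\zeta\big)^{-1}.
\]
We set $S(\zeta)=H_0\otimes I+e_1v_0^T\otimes Z$, which has the required form with $u=e_1\otimes e_1$ and $v=v_0\otimes e_n$. Substituting $Z$ for $w$ in the polynomial identities~\eqref{eq:companion} gives
\[
 (zI-S(\zeta))^{-1}=R(z,Z)\big(I\otimes(\lambda(z)I-Z)^{-1}\big)
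\]
and the claimed formula. It also gives the norm bound for $z$ in a bounded set. For large $|z|$, the bound follows from $\|S(\zeta)\|_2\le C$.
\end{proof}

\begin{lemma}\label{lem:poles}
With $N=2s+\lfloor2a/(\gamma L)\rfloor+1$, it holds that $E(CL,N-1)\le C^NL^2\eps^{1-2\gamma}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slices} and symmetry, it suffices to find $p_1\in\Pi_{N-1}$ without zeros in $\E_A$ such that
\begin{equation}\label{eq:goal}
 \dist_{\E_A}(f_y,\Pi_{CL}/p_1)\le C^N\eps^{1-2\gamma}\qquad\text{for all }y\in\E_B.
\end{equation}
If $\Omega_A$ has no holes, Lemma~\ref{lem:runge}(a) gives this with $p_1=1$.

Otherwise, let $J\in\C^{N\times N}$ be upper bidiagonal with diagonal entries $x_0$ and superdiagonal entries $\beta$. For $z\notin\Omega_A$, we have $\|(zI-J)^{-1}\|_2\le1/\beta$, and the first row of $(zI-J)^{-1}$ has the entries $\psi_k(z)=\beta^{k-1}(z-x_0)^{-k}$. We apply Lemma~\ref{lem:sim} to
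\[
 A(\zeta)=\begin{bmatrix}J&0&0\\ ue_1^T&S(\zeta)&0\\ 0&\mathbf ev^T&\Lambda\end{bmatrix}
\]
and retain only the rows of $F$ that belong to the third block. By Lemma~\ref{lem:delay}, the entry in row $(x,y)\in\calX\times\calY$ and column $k$ is
\[
 \frac{(|\calX||\calY|)^{-1/2}}{2\pi\iu}\oint_{\partial\Omega_A}\frac{f(z,y)\psi_k(z)}{(z-x)\big(\lambda(z)^n+\frac12-\zeta\big)}\dd z.
\]
As $n\to\infty$, $\lambda^n$ tends to $\infty$ on the outer boundary and to $0$ on the inner boundary. The retained part of $F$ thus converges to $-(\zeta-\frac12)^{-1}G$, uniformly for $|\zeta|=1$, where
\[
 G_{(x,y),k}=\frac{(|\calX||\calY|)^{-1/2}}{2\pi\iu}\oint_\Sigma\frac{f(z,y)\psi_k(z)}{z-x}\dd z.
\]
By Cauchy's theorem, we can take for $\Sigma$ the inner boundary of $\E_A(2\rho)$. For sufficiently large $n$, we obtain $\Phi$ with rows in a space of type $(t,a,s)$ and
\[
 \big\|\Phi-(\zeta-\tfrac12)^{-1}G\big\|_M\le3\eps\sqrt N.
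\]

Let $\sigma=\min_{\|\alpha\|_2=1}\|G\alpha\|_2$. If $\sigma>0$, we apply Lemma~\ref{lem:copies} to $\Psi=G^\dagger\Phi$, where the pseudoinverse satisfies $G^\dagger G=I$ and $\|G^\dagger\|_2=1/\sigma$. The choice of $N$ ensures $N-s\ge N/2$ and $(a+s)/(N-s)\le1+\gamma L/2$. Hence
\[
 \tfrac1{15}\sqrt{N/2}\;\eps^\gamma\le3\eps\sqrt N/\sigma.
\]
In all cases, $\sigma\le64\,\eps^{1-\gamma}$.

With a minimizer $\alpha$, set $\psi=\sum_k\alpha_k\psi_k$ and
\[
 h(x,y)=\frac1{2\pi\iu}\oint_\Sigma\frac{f(z,y)\psi(z)}{z-x}\dd z.
\]
Since $|\psi|\le1/\beta$ on $\Sigma$, this function is analytic near $\E_A(\rho)\times\E_B(\rho)$ and bounded by $C$ on this set. Its root mean square on $\calX\times\calY$ is $\sigma$. Lemma~\ref{lem:sample} gives $|h|\le C\eps^{1-2\gamma}$ on $\E_A(2\tau)\times\E_B$.

The function $p(x)=(x-x_0)^N\psi(x)$ belongs to $\Pi_{N-1}$. Its root mean square on $|x-x_0|=\beta$ is $\beta^{N-1}$, so $\|p\|_{\E_A}\ge C^{-N}$. For $y\in\E_B$, consider
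\[
 g_y(x)=p(x)f(x,y)-(x-x_0)^Nh(x,y).
\]
By the residue theorem on $\E_A(2\rho)$, the difference $\psi f_y-h(\cdot,y)$ is the sum of a Cauchy integral over the outer boundary and a polynomial of degree at most $N$ in $1/(x-x_0)$. Therefore $g_y$ extends analytically to a neighborhood of the hull of $\E_A(\rho)$. It is bounded by $C^N$ on $\E_A(\rho)$ and, by the maximum principle, on the hull. Lemma~\ref{lem:runge}(a) now gives
\[
 \dist_{\E_A(2\tau)}(pf_y,\Pi_{CL})\le C^N\eps^{1-2\gamma},
\]
and~\eqref{eq:goal} follows from Lemma~\ref{lem:zeros}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $C_0$ bound the constants in Lemmas~\ref{lem:degree} and~\ref{lem:poles}, and set $\kappa=\gamma/\log C_0$, so that $C_0^{\kappa L}=\eps^{-\gamma}$. We take $\eps_0$ so small that $L^2\le\eps^{-\gamma}$ and $\kappa L\ge2$. Note that $N-1\le2\mu/\gamma$ and $1-4\gamma=\theta$.

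If $t\le\kappa L$, Lemma~\ref{lem:degree} gives $E(2t,\mu)\le\eps^\theta$. If $t>\kappa L$ and $N\le\kappa L$, Lemma~\ref{lem:poles} gives $E(C_0t/\kappa,2\mu/\gamma)\le\eps^\theta$. In the remaining case, $t>\kappa L$ and $\mu\ge\gamma\kappa L/4$, so Lemma~\ref{lem:runge}(b) gives $E(Kt,K\mu)\le\eps$ for sufficiently large $K$.
\end{proof}

\section{Application to methods without solves}

We first show that the polynomial Krylov method from~\cite{K19} is optimal, in the sense of Theorem~\ref{thm:main}, in the setting for which it was designed.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds with convex sets $\Omega_A,\Omega_B$, and let $0<\theta<1$. There are $K,\eps_0>0$ with the following property. Suppose that some algorithm with budget $(t,t,0)$, $t\ge1$, attains accuracy $\eps\le\eps_0$ on the class of matrices with $\calW(A)\subset\Omega_A$ and $\calW(B)\subset\Omega_B$. Then~\cite[Algorithm~1]{K19} with Krylov subspaces of dimension $\lfloor Kt\rfloor+1$ attains accuracy $12\,\eps^\theta$ on this class.
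\end{corollary}
\begin{proof}
The matrices used in Lemma~\ref{lem:degree} belong to this class. Indeed, $B$ is diagonal with entries in $\Omega_B$, the diagonal entries of $A(\zeta)$ lie in the convex set $\E_A(-\tau)$, and its off-diagonal part has numerical radius $\tau/2$. For $t\le\kappa L$, that lemma therefore gives $E(2t,0)\le\eps^\theta$. For $t>\kappa L$, Lemmas~\ref{lem:runge}(a) and~\ref{lem:slices} give $E(Kt,0)\le\eps$. By~\cite[Cor.~6.1]{CK}, the error of the method with subspaces of dimension $k$ is at most $2(1+\sqrt2)^2E(k-1,0)\|c\|_2\|d\|_2$.
\end{proof}

We now return to general sets and fix $0<\delta\le\delta_0$, with $\delta_0$ chosen for $\theta=1/2$. Let $T(\eps)$ be the least $t\ge1$ for which accuracy $\eps$ is attainable with budget $(t,t,0)$. Linear convergence means $T(\eps)=\mathcal O(L)$. In the rest of this section, constants may depend on $f$ and $\delta$.

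\begin{corollary}\label{cor:linear}
Under Assumption~\ref{ass}, we have $T(\eps)=\mathcal O(L^2)$. Moreover:
\begin{enumerate}
\item[(a)] If $p(x)q(y)f(x,y)$ extends analytically from $\Omega_A\times\Omega_B$ to $\widehat\Omega_A\times\widehat\Omega_B$ for some nonzero polynomials $p,q$, then $T(\eps)=\mathcal O(L)$. Otherwise, $T(\eps)/L\to\infty$ as $\eps\to0$.
\item[(b)] Without adjoint products and solves, every accuracy is attainable with a finite budget if and only if $f$ itself extends in this way. In that case, $\mathcal O(L)$ products suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:runge}(b) and Theorem~\ref{thm:main}(a).

Suppose that $g=pqf$ extends. Write $g$ as a double Cauchy integral over curves just inside the outer boundaries of $\Omega_A,\Omega_B$, and move these curves to the outer boundaries of $\E_A(2\rho),\E_B(2\rho)$. This extends $g$ to a neighborhood of the product of the hulls of $\E_A(\rho)$ and $\E_B(\rho)$. If $p(\xi)=0$ for some $\xi\in\E_A$, then $g(\xi,\cdot)$ vanishes on $\Omega_B$ and hence identically, so the factor $x-\xi$ can be cancelled. We may thus assume that $p,q$ have no zeros in $\E_A,\E_B$.

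By Lemmas~\ref{lem:runge}(a) and~\ref{lem:slices}, $E(m,\mu_0)$ decays exponentially in $m$ for $\mu_0=\max\{\deg p,\deg q\}$. Theorem~\ref{thm:main}(a) gives an algorithm with $\mathcal O(L)$ queries and no solves. It needs no adjoint products if $\mu_0=0$.

Conversely, suppose that $T(\eps)/L$ stays bounded along a sequence $\eps\to0$. Theorem~\ref{thm:main}(b) gives approximants $g_j/(p_jq_j)$ that converge to $f$ uniformly on $\E_A\times\E_B$, with $p_j,q_j$ of bounded degree. After scaling and passing to a subsequence, $p_j\to p\ne0$ and $q_j\to q\ne0$. Then $g_j\to pqf$ uniformly on $\E_A\times\E_B$. By the maximum principle in each variable, the polynomials $g_j$ converge uniformly on $\widehat\Omega_A\times\widehat\Omega_B$, which gives the extension. For $a=s=0$, the same argument applies with $p_j=q_j=1$, for any number of products.
\end{proof}

\begin{example}[Sylvester equations and Fr\'echet derivatives]
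Consider $f(x,y)=1/(x+y)$ with $\E_A\cap(-\E_B)=\emptyset$. Linear convergence is possible if and only if $\widehat\Omega_A\cap(-\widehat\Omega_B)=\emptyset$. Indeed, if the hulls meet, an extension $g$ would satisfy $p(x)q(y)=(x+y)g(x,y)$, forcing $p(x)q(-x)$ to vanish on an open set.

Next, let $f$ be univariate and analytic near $\overline\Omega$, where $\Omega=\Omega_A=\Omega_B$. If $pf$ extends to a function $g$ on $\widehat\Omega$, then
\[
 p(x)p(y)f^{[1]}(x,y)=\frac{g(x)p(y)-g(y)p(x)}{x-y}
\]
extends as well. The converse follows from $f(x)=f(y_0)+(x-y_0)f^{[1]}(x,y_0)$ for a point $y_0\in\Omega$ with $q(y_0)\ne0$. Moreover, $f^{[1]}\{A,B\}(cd^T)$ is a block of a Fr\'echet derivative at $\diag(A,B^T)$ in a rank-one direction. Thus linear convergence is possible for Fr\'echet derivatives in rank-one directions exactly when it is possible for $f(A)c$. This is the case when $f$ extends meromorphically into the holes of $\Omega$.
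\end{example}

The remaining examples concern $f(A)c$. Then $E(m,\mu)$ is the error of univariate approximation by $g/p$ on $\E_A$, as one sees by fixing $y$.

\begin{example}[Spectral projectors]
Let $\Omega_A=\{|z|<\frac12\}\cup\{2<|z|<3\}$, with $f=1$ on the disc and $f=0$ on the annulus. If $\|f-g/p\|_{\E_A}=\eta\le\frac12$ and $p\in\Pi_\mu$, then
\[
 \tfrac12\max_{|z|=1/2}|p|\le\max_{|z|=2}|g|\le\eta\max_{|z|=2}|p|\le\eta\,4^\mu\max_{|z|=1/2}|p|.
\]
Hence $E(m,\mu)\ge4^{-\mu}/2$ for all $m$. By Theorem~\ref{thm:main}(b), $s+a/L$ must be at least a fixed multiple of $L$, however many ordinary products are used. In particular,
\[
 T(\eps)=\Theta\big(\log^2(1/\eps)\big).
\]
In contrast, $\mathcal O(L)$ queries without solves suffice if $A$ is normal (Lemma~\ref{lem:normal}), or if the annulus is replaced by a second disc beside the first one (Corollary~\ref{cor:linear}).
\end{example}

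\begin{example}[All intermediate exponents]
Let $\Omega_A=\{1<|z|<2\}$, $0<\alpha<1$, and
\[
 f(z)=\sum_{k\ge2}\exp(-2^{k/\alpha})\,z^{-2^k}.
\]
Truncation gives $E(m,m)=\mathcal O(\exp(-m^{1/\alpha}))$. For a lower bound, consider Hankel matrices $[\hat h(-i-j)]_{i,j\ge1}$ of Fourier coefficients on the unit circle. Their norm is at most $\max_{|z|=1}|h|$. For $h=g/p$ with $p\in\Pi_\mu$, their rank is at most $\mu$. For $h=f$, the submatrix with $2^{k-2}<i,j<3\cdot2^{k-2}$ is $\exp(-2^{k/\alpha})$ times a permutation matrix. Therefore $E(m,\mu)\ge\exp(-2^{k/\alpha})$ whenever $\mu<2^{k-1}-1$, and Theorem~\ref{thm:main} gives
\[
 T(\eps)=\Theta\big(\log^{1+\alpha}(1/\eps)\big).
\]
\end{example}

\section{Outlook}

Theorem~\ref{thm:main} reduces the worst-case design of algorithms for $f\{A,B\}(cd^T)$, including the choice of poles, to a scalar approximation problem. It does not describe how the constants behave as $\delta$ or $\rho$ tends to zero, and we have not estimated the size of the hard matrices. It would also be interesting to know which properties weaker than normality allow different poles to share their inner iterations.

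\appendix

\section{Auxiliary results on scalar approximation}

The results in this appendix use classical arguments. We write $\dist_S$ for the distance in the maximum norm on $S$, and $\E$ for either of $\E_A,\E_B$.

\begin{lemma}\label{lem:slices}
Let $p,q\in\Pi_\mu$ have no zeros in $\E_A,\E_B$, respectively. Suppose that $\dist_{\E_A}(f(\cdot,y),\Pi_m/p)\le\eta$ for all $y\in\E_B$ and $\dist_{\E_B}(f(x,\cdot),\Pi_m/q)\le\eta$ for all $x\in\E_A$. Then some $g/(pq)$ with $g\in\Pi_{m,m}$ approximates $f$ with error at most $(m+2)^2\eta$.
\end{lemma}
\begin{proof}
Interpolate in $\Pi_m/p$ at nodes in $\E_A$ that maximize the modulus of the generalized Vandermonde determinant. The cardinal functions are bounded by $1$, so the interpolation operator $I_A$ has norm at most $m+1$. Define $I_B$ analogously. Then $f-I_Af$ and $f-I_Bf$ are bounded by $(m+2)\eta$, and the claim follows from $f-I_AI_Bf=(f-I_Af)+I_A(f-I_Bf)$.
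\end{proof}

\begin{lemma}\label{lem:runge}
\begin{enumerate}
\item[(a)] If $\phi$ is analytic near the hull of $\E(\rho)$ and $|\phi|\le1$ on this hull, then $\dist_{\E(\rho/2)}(\phi,\Pi_m)\le Ce^{-m/C}$.
\item[(b)] It holds that $E(m,m)\le Ce^{-m/C}$. This bound is attained with $p$ and $q$ that are powers of fixed polynomials.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Bernstein--Walsh theorem; see~\cite[Sec.~6.3]{Ra}. For (b), write $f_y$ as a Cauchy integral over $\partial\E_A(2\rho)$. Cut this contour into finitely many arcs of diameter at most $\rho$ and pick a point $\xi$ on each. For $z$ on that arc and $x\in\E_A$, the series
\[
 \frac1{z-x}=\sum_{i\ge0}\frac{(\xi-z)^i}{(\xi-x)^{i+1}}
\]
has ratio at most $\frac12$ in modulus. Truncation after $j$ terms gives a proper rational function with denominator $\prod_\xi(x-\xi)^j$ and error at most $C2^{-j}$. Do the same in the other variable and apply Lemma~\ref{lem:slices}.
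\end{proof}

For finite sets $\calX,\calY$, let $\rms(h)^2$ denote the mean of $|h|^2$ over $\calX\times\calY$.

\begin{lemma}\label{lem:sample}
For $\gamma=(1-\theta)/4$, there is $\tau\in(0,\rho/4)$ with the following property. For every $\eta\in(0,1)$ there are finite sets $\calX\subset\E_A(-\tau)$, $\calY\subset\E_B(-\tau)$ such that, for all $H>0$ and all $h$ analytic near $\E_A(\rho)\times\E_B(\rho)$,
\[
 \|h\|_{\E_A(\rho)\times\E_B(\rho)}\le H,\quad \rms(h)\le H\eta
 \quad\Longrightarrow\quad
 \|h\|_{\E_A(2\tau)\times\E_B(2\tau)}\le CH\eta^{1-\gamma}.
\]
\end{lemma}
\begin{proof}
We may assume $H=1$. The functions in question are equicontinuous on $\E_A(-\tau)\times\E_B(-\tau)$. If $\calX,\calY$ consist of the points of a sufficiently fine square grid in the two factors, the mean of $|h|^2$ over this product is therefore at most $2\eta^2$. The mean value inequality gives $|h|\le C\eta$ on $\E_A(-2\tau)\times\E_B(-2\tau)$.

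Now apply Hadamard's three circles theorem to bidiscs of radii $\rho-2\tau$, $\rho+2\tau$, $2\rho$ with a common center in $\E_A(-\rho)\times\E_B(-\rho)$, by restricting $h$ to complex lines through the center. This gives $|h|\le C\eta^\vartheta$ on $\E_A(2\tau)\times\E_B(2\tau)$, where
\[
 \vartheta=\log\frac{2\rho}{\rho+2\tau}\Big/\log\frac{2\rho}{\rho-2\tau}.
\]
It remains to choose $\tau$ so small that $\vartheta\ge1-\gamma$.
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $\tau$ be as in Lemma~\ref{lem:sample}. Every nonzero $p\in\Pi_\mu$ has a divisor $p_1$ without zeros in $\E$ such that, for all $m$ and all $\phi$ analytic near $\E(2\tau)$,
\[
 \dist_\E(\phi,\Pi_m/p_1)\le C^{\mu+1}\dist_{\E(2\tau)}(p\phi,\Pi_m)\big/\|p\|_\E.
\]
\end{lemma}
\begin{proof}
Assume $\|p\|_\E=1$ and write $p(z)=\alpha\prod_j(z-\xi_j)/(1+|\xi_j|)$. Then $|\alpha|\ge C^{-\mu}$. Let $p_1$ be the product of the factors with $\xi_j\notin\E(\tau)$, and let $p_0=p/p_1$. We have $|p_1|\ge C^{-\mu}$ on $\E$ and $|p_0|\ge C^{-\mu}$ on $\partial\E(2\tau)$.

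Given $g\in\Pi_m$, write $g=p_0g_1+g_2$ with $g_1\in\Pi_m$ and $\deg g_2<\deg p_0$. For $x\in\E$, the function $g_2(z)/(p_0(z)(z-x))$ has all its poles in the interior of $\E(2\tau)$ and is $\mathcal O(z^{-2})$ at infinity. Its integral over $\partial\E(2\tau)$ vanishes, and hence
\[
 p_1(x)\phi(x)-g_1(x)=\frac1{2\pi\iu}\oint_{\partial\E(2\tau)}\frac{p(z)\phi(z)-g(z)}{p_0(z)(z-x)}\dd z.
\]
Estimating the integral and dividing by $p_1(x)$ completes the proof.
\end{proof}

\end{document}
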